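# Fair k-Center Clustering in MapReduce: Ratio 5 in Two Rounds and Ratio 3 in Constantly Many

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fair $k$-center problem asks for $k$ clusters of small radius, each containing every demographic group in a prescribed range of proportions. Sequential algorithms achieve ratio 3 with a constant additive violation of these proportions. For the MapReduce setting, Bera, Das, Galhotra and Kale (WWW 2022) gave a two-round 9-approximation. Later work approached ratio 3 with summaries that are small in metrics of low doubling dimension.

We make no assumption on the metric. We give a polynomial-time 5-approximation in two rounds and a polynomial-time 3-approximation in constantly many rounds. We also show that 5 is the optimal ratio for algorithms that send one small summary to a central machine and receive one reply, when running time is unrestricted.

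**CCS CONCEPTS:** Theory of computation → Unsupervised learning and clustering; MapReduce algorithms.

**KEYWORDS:** fairness, $k$-center clustering, massively parallel computation, vertex expansion

## 1 INTRODUCTION

When clusters of people determine which prices or services they are offered, it is natural to ask that no protected group be over- or under-represented in any cluster. This requirement couples the points together: the center that serves a point now depends on how other points are served. The coupling is especially hard to handle when the data is spread over many machines.

In FAIR $k$-CENTER, each of $n$ points in a metric space has a color from a set $\Gamma$. We must choose $k$ centers and assign the points to them so that each color's share of each cluster lies within given bounds. The cost is the largest distance from a point to its center. Chierichetti et al. [8] introduced the problem for two colors, and the general form is due to Bercea et al. [6] and Bera et al. [4]. With constant additive violation, the best known polynomial-time ratio is 3 [6, 14]. A different problem of the same name constrains the colors of the centers [9], and we do not study it here.

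Bera, Das, Galhotra and Kale [5] considered the massively parallel computation (MPC) model with $m$ machines. Their main theorem gives ratio 9 with violation 7, using two rounds and memory $O(n/m+mk|\Gamma|\log n)$. Theirs is a *coordinator algorithm*: all machines write to Machine 1, which then replies. They also gave a two-pass streaming algorithm with ratio $7+\varepsilon$.

Ceccarello et al. [7] and Wu et al. [23] later obtained distributed algorithms with ratio $3+\varepsilon$. To our knowledge, both rely on coresets whose size is exponential in the doubling dimension, and no ratio below 9 was known with small memory in general metrics. Theorem 1.2(b) shows that a coordinator algorithm cannot reach ratio $3+\varepsilon$ with small messages unless the metric is restricted.

**Our Contributions.** All our results concern arbitrary metrics, with the input split equally but arbitrarily among the machines. The algorithms are randomized and succeed with probability $1-O(1/n)$.

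**Theorem 1.1.** *There is a polynomial-time two-round MPC algorithm for* FAIR $k$-CENTER *with approximation ratio 5 and additive violation less than 2. Each machine uses $O(n/m+mk^2|\Gamma|\log^4 n)$ words of memory.*

In this algorithm every machine writes to every other machine. For the more restrictive communication pattern of [5], we determine the optimal ratio.

**Theorem 1.2.** *(a) There is a coordinator algorithm with total communication $O(mk^2|\Gamma|\log^4 n)$ and violation less than 2. It has ratio 7 in polynomial time, and ratio 5 in time $(mk)^k n^{O(1)}$.*

*(b) Let $\nu\ge0$ be an integer. A coordinator algorithm that achieves ratio less than 5 and violation at most $\nu$, with probability greater than $9/10$, must send $\Omega(n/(\nu+1))$ points. This holds for $k=14$, $m=13$ and two colors, regardless of running time.*

With constantly many rounds we match the sequential ratio.

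**Theorem 1.3.** *For every constant $\delta\in(0,1]$, there is a polynomial-time MPC algorithm for* FAIR $k$-CENTER *with $O(1/\delta^2)$ rounds, approximation ratio 3 and additive violation at most $2+\delta$. Each machine uses $O(n/m+mk\log n+n^{\delta}k^3|\Gamma|\log^2 n)$ words of memory.*

The memory bound of [5] is at least $\sqrt{nk|\Gamma|}$. Hence Theorem 1.3 stays within that bound whenever $k^5|\Gamma|\le n^{1-\Omega(1)}$. The summaries in Theorems 1.1 and 1.2 are larger than those of [5] by a factor $k\cdot\mathrm{polylog}\,n$. Remark 3.8 gives ratio 7 in two rounds without this factor.

**High Level Idea.** Scale the optimum to 1. The algorithm of [5] finds centers that admit a fair assignment of radius 5. It then loses 2 when it moves points to their representatives, and another 2 when it moves them back.

Our main new tool is a summary that loses 2 only once. Join two points when their distance is at most 2. This graph has no independent set of size $k+1$, so it can be partitioned into $O(k\log n)$ vertex expanders. For each expander we record its exact size and a random sample. The sample reveals only approximately how many points lie within distance $r$ of a set of centers. However, expansion guarantees that radius $r+2$ either reaches the whole expander or gains more points than the sampling error. So Hall's condition holds exactly at radius $r+2$. We also find, in the same two rounds, centers that admit radius 3. This gives ratio 5.

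For ratio 3 the assignment step must lose nothing. We maintain an assignment and repeatedly summarize the ways in which its points can be reassigned. The summary never overestimates what is possible, so any improvement found on it can be carried out on the real points. Each repetition divides the violation by $n^{\Omega(\delta)}$, up to an additive 2.

Several ingredients come from earlier work.

- The plan of summarizing, solving a small linear program (LP) and assigning locally is from [5].
- Our choice of centers adapts sample-and-prune [10, 15, 17].
- Recursive removal of sparse cuts is standard [16].
- Sampling has been used in coresets for fair $k$-median and $k$-means [2], where a few misplaced points can be charged to the cost.
- Lemma 4.2 is a one-sided, integral form of importance sampling [18, 22].
- Repeated optimization over an approximate residual problem is familiar from maximum flow and submodular minimization [1].

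## 2 DEFINITIONS AND PRELIMINARIES

Let $\mathcal X$ be a set of $n$ points with metric $d$, and write $d(x,S)=\min_{y\in S}d(x,y)$. As in [5], points may be co-located. Each point has one color $\ell\in\Gamma$, and each color has rational bounds $0\le\alpha_\ell\le\beta_\ell\le1$. We assume $k,m,|\Gamma|\le n$.

**Definition 2.1 (Clustering and violation).** A clustering consists of a set $C\subseteq\mathcal X$ with $|C|\le k$ and an assignment $\phi:\mathcal X\to C$. Its *radius* is $\max_x d(x,\phi(x))$. Its *load* $b_{c,\ell}$ is the number of points of color $\ell$ assigned to $c$, and $b_c=\sum_\ell b_{c,\ell}$. For any real load vector $b$, define
$$\mathrm{viol}(b)=\max_{c,\ell}\ \max\{0,\ \alpha_\ell b_c-b_{c,\ell},\ b_{c,\ell}-\beta_\ell b_c\}.$$
This function is convex. A clustering is *fair* if its violation is 0.

**Problem 2.2 (FAIR $k$-CENTER).** Find a fair clustering of minimum radius.

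We assume that a fair clustering exists. Let $OPT_f$ and $OPT_v$ be the optimal radii with and without fairness, so $OPT_v\le OPT_f$. An algorithm has ratio $\rho$ if its radius is at most $\rho\,OPT_f$. Let $r^\star(C)$ be the least radius of a fair assignment to a given set $C$.

**Observation 2.3.** *No $k+1$ points are pairwise more than $2OPT_v$ apart.*

Indeed, two of them would share an optimal cluster. Consequently, the first $k$ points of a farthest-first traversal [12] of any $V\subseteq\mathcal X$ cover $V$ within distance $2OPT_v$ [20].

**Lemma 2.4** ([4, 6])**.** *If every center of some optimal fair clustering is within distance $t$ of $C$, then $r^\star(C)\le OPT_f+t$.*

*Proof.* Assign each optimal cluster to the point of $C$ nearest to its center. A disjoint union of fair clusters is fair. □

For a multiset $V$ and a set $S$ of centers, let
$$N_V(S,r)=\{x\in V: d(x,S)\le r\},$$
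counted with multiplicity. For $z\in\mathbb R_{\ge0}^C$, write $z(S)=\sum_{c\in S}z_c$. Call $z$ *$r$-feasible for $V$* if $z(S)\le|N_V(S,r)|$ for all $S\subseteq C$. The max-flow min-cut theorem gives the following form of Hall's theorem.

**Lemma 2.5.** *A vector $z$ is $r$-feasible for $V$ if and only if the elements of $V$ can ship at most one unit each, to centers within distance $r$, so that each $c$ receives exactly $z_c$. If $z$ is integral, an integral shipment can be found in polynomial time.*

We round fractional solutions as Bercea et al. do.

**Lemma 2.6** ([6])**.** *Let $(z_{j,c})$ be a nonnegative matrix in which each row has a color and an integer sum. Let $b_{c,\ell}$ be the sum of $z_{j,c}$ over the rows of color $\ell$. In polynomial time, every entry can be rounded to its floor or ceiling so that row sums are preserved and $\mathrm{viol}(b)$ increases by less than 2.*

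*Proof.* The matrix defines a flow along the paths source $\to j\to(c,\ell)\to c\to$ sink, where $\ell$ is the color of $j$. Bound each arc below and above by the floor and ceiling of its flow, and take an integral flow within these bounds. Each $b_{c,\ell}$ and each $b_c$ changes by less than 1. □

We also use a consequence of Bernstein's inequality. Let $W$ be a sum of independent variables in $[0,M]$, let $\theta\in(0,1]$, and let $t\ge\theta\,\mathbb E W$. Then
$$\Pr[\,|W-\mathbb EW|>t\,]\le 2\exp(-\theta t/(3M)).\tag{1}$$

**Big Data Model.** Each machine starts with $n/m$ points. In a round, machines compute locally and then exchange messages. After the last round, each machine assigns each of its input points to a center that it holds. A machine *holds* its input points and the points it has received. It sees their identifiers, colors and pairwise distances, and has no other access to the metric.

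A word stores a point, a distance or an $O(\log n)$-bit number. Following [3], memory counts the words that a machine starts with or receives. As in [5], whose LP has $mk^2|\Gamma|$ variables, the scratch space of local solvers is not counted. "With high probability" means with probability $1-O(1/n)$.

## 3 FAIR k-CENTER IN TWO MPC ROUNDS

Algorithm 1 selects centers, summarizes the data, and solves an assignment LP on the summaries. All ties are broken by fixed rules, so every machine obtains the same results in steps 2, 4 and 5.

> **Algorithm 1: A two-round algorithm for fair $k$-center**
>
> 1. **Round 1.** Sample each point independently with probability $q=\min\{1,(k+2)m\ln n/n\}$. Send the sampled points, and one fixed point of Machine 1, to all machines. Call this set $Y$.
> 2. Compute a farthest-first traversal $y_1,\dots,y_{k+1}$ of $Y$, repeating points if $Y$ is exhausted. For $j\le k$, put $Y_j=\{y_1,\dots,y_j\}$ and $\rho_j=d(y_{j+1},Y_j)$. Define $F=\{x\in\mathcal X: d(x,Y_j)>\rho_j\text{ for some }j\le k\}$.
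> 3. **Round 2.** Each machine sends to all machines its points of $F$ and a summary of each of its color classes (Algorithm 2).
> 4. For each $j\le k$, extend $Y_j$ to $C_j$ by $k-j$ farthest-first steps over $F$ (none if $F=\emptyset$). Let $t_j$ be the maximum of $\rho_j$ and all $d(x,C_j)$ with $x\in F$. Let $C$ be the set $C_j$ with the least $t_j$.
> 5. Solve LP-FA$(C,r)$ for the least feasible $r$, and round the solution (Section 3.2).
> 6. Each machine assigns its own points according to the rounded solution.

**Lemma 3.1.** *Every point is within distance $2OPT_v$ of $C$. With high probability, $|Y|=O(mk\log n)$ and $|F|\le n/m$.*

*Proof.* Every point outside $F$ is within $\rho_j$ of $Y_j$. So $C_j$ covers $\mathcal X$ within $t_j$, and it suffices to find one $j$ with $t_j\le 2OPT_v$.

By Observation 2.3, there is a least $j\le k$ with $\rho_j\le2OPT_v$. The points $y_1,\dots,y_j$ are then pairwise more than $2OPT_v$ apart. Suppose some $x\in F$ has $d(x,C_j)>2OPT_v$. Then each point added in step 4 was also more than $2OPT_v$ from its predecessors. Hence $C_j\cup\{x\}$ contradicts Observation 2.3.

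The bound on $|Y|$ follows from (1). The set $F$ is disjoint from $Y$ and is determined by $(y_1,\dots,y_{k+1})$. It therefore belongs to a fixed family of at most $n^{k+1}$ sets. A fixed set of more than $n/m$ points avoids $Y$ with probability at most $(1-q)^{n/m}\le n^{-(k+2)}$. A union bound finishes the proof. □

### 3.1 Summarizing a color class

For $T\subseteq\mathcal X$, let $G_\lambda[T]$ be the graph on $T$ that joins points at distance at most $\lambda$. A *separation* of a graph is a partition $(A,Z,B)$ of its vertices in which $A$ and $B$ are nonempty and no edge joins $A$ to $B$. We use the following approximation for sparsest vertex cuts.

**Theorem 3.2** ([19]; see also [11])**.** *Consider the partitions $(A,Z,B)$ of a graph on at most $n$ vertices with no edge between $A$ and $B$. Define the sparsity of such a partition as $|Z|/(\min\{|A|,|B|\}+|Z|)$, where the denominator must be positive. A partition whose sparsity is within a factor $\sigma=O(\log n)$ of the minimum can be found in polynomial time.*

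The result is often stated for the objective $|Z|/(|A\cup Z|\,|B\cup Z|)$. After scaling by the number of vertices, the two objectives differ by a factor of at most 2.

Take $\sigma$ to be an integer, and set
$$L=\lceil\log_2 n\rceil,\qquad \gamma=\frac1{8\sigma(4L+1)},\qquad s=\left\lceil \frac{576\,k(k+3)\ln(n+1)}{\gamma}\right\rceil=O(k^2\log^3n).$$

**Definition 3.3.** A set $T$ is *$(\lambda,\kappa)$-robust* if $|T|\ge\kappa$ and every separation of $G_\lambda[T]$ satisfies
$$|Z|\ge\kappa+4\gamma\min\{|A|,|B|\}.$$

**Lemma 3.4.** *Let $V\subseteq\mathcal X$ be nonempty and let $\kappa=|V|/(12k)$. Given only $V$, one can find in polynomial time a value $\lambda\le2OPT_v$ and at most $k$ disjoint $(\lambda,\kappa)$-robust subsets of $V$ that cover at least half of $V$.*

*Proof.* Try as $\lambda$ the value 0 and the distances within $V$, in increasing order. Start with the family $\{V\}$. Replace a member $T$ by $A$ and $B$, discarding $Z$, whenever one of two rules applies:

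1. $G_\lambda[T]$ has a separation $(A,Z,B)$ with $|Z|<2\kappa$. This is tested by minimum vertex cuts.
2. Theorem 3.2 returns a partition $(A,Z,B)$ of $G_\lambda[T]$ with sparsity less than $1/(4L+1)$. Equivalently, $|Z|<\min\{|A|,|B|\}/(4L)$, so this partition is a separation.

Reject $\lambda$ if the family ever has more than $k$ members. Otherwise, once neither rule applies, drop the members smaller than $\kappa$ and return the rest.

Points in different members are more than $\lambda$ apart. For the largest candidate $\lambda\le2OPT_v$, they are therefore more than $2OPT_v$ apart. By Observation 2.3 this candidate would not be rejected, so the returned $\lambda$ is at most $2OPT_v$.

Consider a separation of a returned set. It has $|Z|\ge2\kappa$ by rule 1. It also has $|Z|\ge8\gamma\min\{|A|,|B|\}$, since otherwise Theorem 3.2 would return sparsity less than $8\gamma\sigma=1/(4L+1)$. Averaging the two bounds proves robustness.

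There are fewer than $k$ splits, so rule 1 discards at most $2\kappa k=|V|/6$ points. For a split by rule 2, charge $1/(4L)$ to each point on the smaller side. A point is charged at most $L$ times, so rule 2 discards at most $|V|/4$ points. The dropped members contain at most $\kappa k=|V|/12$ points. The total loss is at most $|V|/2$. □

> **Algorithm 2: Summarizing a set $V$ of points of one color**
>
> 1. While $|V|>s$:
>    - Apply Lemma 3.4 to $V$, and call the returned sets *pieces*. Put $\eta=\kappa/16=|V|/(192k)$ and $p=s/|V|$.
>    - For each piece $T$, form $Y_T$ by sampling each point of $T$ independently with probability $p$. Record the color, $|T|$, $\lambda$, $\eta$, $p$ and $Y_T$.
>    - Remove the pieces from $V$.
> 2. Record the remaining points explicitly, and call them *singletons*.

The loop runs at most $L$ times. By (1), with high probability every summary has $O(sL)=O(k^2\log^4n)$ words. When we discuss a piece, $\lambda$, $\eta$ and $p$ denote its own parameters. Note that $\eta\ge k$.

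For $R\subseteq T$, put $\mathrm{est}(R)=|R\cap Y_T|/p$. Apply (1) with $M=1/p$, $\theta=\gamma$ and $t=\gamma|R|+\eta$. It shows that
$$\big|\mathrm{est}(R)-|R|\big|\le\gamma|R|+\eta\tag{2}$$
fails with probability at most $2e^{-\gamma\eta p/3}\le2(n+1)^{-(k+3)}$.

There are at most $n$ pieces, and they do not depend on the samples. Each piece has at most $(n+1)^{k+1}$ subsets of the form $N_T(S,r)$ with $S\subseteq\mathcal X$, $|S|\le k$ and $r\ge0$. So, with high probability, (2) holds for all these subsets and for their complements in $T$. We assume this event throughout Section 3.2.

### 3.2 Algorithm for fair assignment

Fix any $C\subseteq\mathcal X$ with $|C|\le k$. For a piece $T$, let $Q_T(r)$ be the set of $z\in\mathbb R^C_{\ge0}$ satisfying

$$z(C)=|T|,\tag{3a}$$
$$z_c=0\quad\text{whenever }\mathrm{est}(N_T(\{c\},r+\lambda))<8\eta,\tag{3b}$$
$$(1-\gamma)\,z(S)\le\mathrm{est}(N_T(S,r))+\eta\qquad\forall S\subseteq C,\tag{3c}$$
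$$(1+\gamma)\,z(C\setminus S)\ge\mathrm{est}(T\setminus N_T(S,r))-\eta\qquad\forall S\subseteq C.\tag{3d}$$

This polytope is determined by $C$ and the summary. The next two lemmas place it between the assignments of radius $r$ and those of radius $r+\lambda$.

**Lemma 3.5.** *If an assignment of $T$ with radius at most $r$ sends $z_c$ points to each $c\in C$, then $z\in Q_T(r)$.*

*Proof.* Constraint (3a) is immediate. We have $z(S)\le|N_T(S,r)|$ and hence $z(C\setminus S)\ge|T\setminus N_T(S,r)|$. Together with (2), these give (3c) and (3d).

For (3b), suppose $z_c>0$, and take $x\in T$ with $d(x,c)\le r$. Either $x$ is adjacent to every other point in $G_\lambda[T]$, or its neighbors separate it from the rest. In both cases, robustness gives at least $16\eta$ points of $T$ within distance $\lambda$ of $x$. Thus
$$\mathrm{est}(N_T(\{c\},r+\lambda))\ge16(1-\gamma)\eta-\eta\ge8\eta.\qquad\square$$

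**Lemma 3.6.** *Let $z\in Q_T(r)$. Let $z'$ be obtained by rounding each coordinate to its floor or ceiling, with $z'(C)=|T|$. Then some assignment of $T$ with radius at most $r+\lambda$ sends exactly $z'_c$ points to each $c$.*

*Proof.* Fix $S\subseteq C$ and define
$$A=N_T(S,r),\qquad Z=N_T(S,r+\lambda)\setminus A,\qquad B=T\setminus(A\cup Z).$$
By Lemma 2.5, it suffices to prove $z'(S)\le|A|+|Z|$. We use that $\gamma\le1/2$, and that rounding changes any sum of coordinates by at most $k\le\eta$.

*Case 1: $B=\emptyset$.* Then $z'(S)\le|T|=|A|+|Z|$.

*Case 2: $A=\emptyset$.* If $z(S)=0$, then $z'(S)=0$. Otherwise some $c\in S$ has $z_c>0$, and (3b) and (2) give $|Z|\ge7\eta/(1+\gamma)>3\eta$. On the other hand, (3c) gives $z(S)\le2\eta$, so $z'(S)\le3\eta$.

In the remaining cases, the triangle inequality shows that $(A,Z,B)$ is a separation of $G_\lambda[T]$.

*Case 3: $0<|A|\le|B|$.* Robustness gives $|Z|\ge16\eta+4\gamma|A|$. By (3c) and (2),
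$$z'(S)\le\frac{(1+\gamma)|A|+2\eta}{1-\gamma}+\eta\le(1+4\gamma)|A|+5\eta\le|A|+|Z|.$$

*Case 4: $0<|B|<|A|$.* Robustness gives $|Z|\ge16\eta+4\gamma|B|$. By (3d) and (2),
$$(1+\gamma)z(C\setminus S)\ge(1-\gamma)(|B|+|Z|)-2\eta\ge(1-\gamma)(1+4\gamma)|B|+6\eta\ge(1+\gamma)|B|+6\eta.$$
So $z(C\setminus S)\ge|B|+4\eta$, and therefore $z'(C\setminus S)\ge|B|$. It follows that $z'(S)\le|T|-|B|=|A|+|Z|$. □

The program **LP-FA**$(C,r)$ asks for a matrix with one row for each piece and each singleton, over all machines and colors. Its constraints are:

- The row of a piece $T$ lies in $Q_T(r)$.
- The row of a singleton $x$ is nonnegative, sums to 1, and is supported on centers within distance $r$ of $x$.
- The resulting load vector has violation 0.

The function $S\mapsto\mathrm{est}(N_T(S,r))$ is submodular. So (3c) and (3d) can be separated by submodular minimization, and the ellipsoid method solves LP-FA in polynomial time [13]. The program changes only when $r$, or $r+\lambda$ for some piece, reaches the distance between a recorded point and a center. Hence the least feasible value $r(C)\ge0$ can also be found in polynomial time.

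**Lemma 3.7.** *We have $r(C)\le r^\star(C)$. Rounding a solution of* LP-FA$(C,r(C))$ *yields an assignment with radius at most $r(C)+2OPT_v$ and violation less than 2.*

*Proof.* By Lemma 3.5, an optimal fair assignment to $C$ gives a solution of LP-FA$(C,r^\star(C))$. This proves the first statement.

For the second, round by Lemma 2.6. Each singleton receives a center within distance $r(C)$. The machine that owns a piece realizes its rounded row exactly, by Lemmas 3.6 and 2.5. The radius is at most $r(C)+\lambda\le r(C)+2OPT_v$. □

*Proof of Theorem 1.1.* Lemmas 3.1 and 2.4 give $r^\star(C)\le3OPT_f$. By Lemma 3.7, the output has radius at most $5OPT_f$ and violation less than 2. Each machine receives $Y$, $F$ and at most $m|\Gamma|$ summaries, which gives the memory bound. □

*Proof of Theorem 1.2(a).* Each machine sends to Machine 1 its summaries and the first $k$ points of a farthest-first traversal of its input. The union $U$ of these traversals covers $\mathcal X$ within $2OPT_v$.

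A farthest-first traversal of $U$ gives $k$ centers $C$ that cover $\mathcal X$ within $4OPT_v$. Then $r^\star(C)\le5OPT_f$ by Lemma 2.4, and Lemma 3.7 gives ratio 7.

Alternatively, Machine 1 minimizes $r(C)$ over all $C\subseteq U$ with $|C|\le k$. One such set has a point within $2OPT_v$ of each optimal center. So the minimum is at most $3OPT_f$, and the ratio is 5.

In both cases the reply to a machine consists of $C$, the rounded rows of its pieces, and the centers of its singletons. This fits within the stated bound. □

**Remark 3.8.** Algorithm 1 can also be run with the weighted representatives of [5] in place of our summaries. Every point is within $2OPT_v$ of its representative, so the representatives have a fair assignment to $C$ of radius $5OPT_f$. Rounding by Lemma 2.6 and moving back gives ratio 7. The memory is $O(n/m+mk|\Gamma|+mk\log n)$.

**Remark 3.9.** The bound of Theorem 1.1 can be imposed on the words each machine sends as well. In round 1, send a copy of each point to a random machine. In round 2, that machine reports the point if it lies in $F$. With high probability, each machine then reports $O(n/m^2+\log n)$ points of $F$.

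### 3.3 An example on which no coordinator algorithm beats ratio 5

We now prove Theorem 1.2(b). In the example, four machines each have a small surplus of one color. Each can pass on its surplus in one or two directions, but it learns which only after it has sent its message.

There are two colors, red and blue, with $\alpha_\ell=\beta_\ell=1/2$. Put $D=28\nu+8$ and $h=22D$. Let $n=13n_0$, where $n_0\ge3h$ is a multiple of 16.

**The points.** Take a cycle with vertices $0,1,2,3$. Each of its four vertices and four edges indexes a *region*. Region $a$ contains the following points.

- A set $M_a$ of $n_0/2$ locations, each with one red and one blue point. This set has its own machine.
- A location $u_a$ with $n_0/16$ points of each color. These points are on Machine 1.
- If $a$ is a vertex $v$, a set $A_v$ of $n_0$ points at distinct locations. This set has its own machine. Exactly $(n_0+h)/2$ of its points have the *majority color*, which is red for even $v$ and blue for odd $v$.

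Choose a uniformly random location $o_a$ in each $M_a$. In each $A_v$, choose two disjoint uniformly random sets $H_{v,e}$ of $h$ majority-color points, one for each edge $e$ at $v$. The chosen points are *secret*, and all other points are *ordinary*.

**The scenarios.** A scenario specifies a perfect matching of the cycle and declares some pairs $(v,e)$ with $v\in e$ to be *active*. There are nine scenarios.

- In scenario 0, all eight pairs are active and the matching is a fixed one.
- In scenario $(v,e)$, every pair except $(v,e)$ is active and the matching is the one that avoids $e$.

A region is *used* if it is a vertex or a matching edge.

**The metric.** Take shortest-path distances, truncated at 5, in the graph with the following links.

| Type | Endpoints | Length |
|---|---|---|
| 1 | any two locations of $M_a$ | 2 |
| 2 | $u_a$ and each location of $M_a$, except $o_a$ when $a$ is used | 1 |
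| 3 | $o_v$ and each point of $A_v$ | 1 |
| 4 | $o_e$ and each point of $H_{v,e}$, for a matching edge $e$ and $v\in e$ | 1 |
| 5 | each point of $H_{v,e}$ and each location of $M_e$, for active $(v,e)$ | 3 |
| 6 | each point of $H_{v,e}$ and each point of $A_{v'}$, for active $(v,e)$ with $e=\{v,v'\}$ | 4 |

In every scenario $OPT_f\le1$. To see this, open a center at each of the eight locations $u_a$ and at the six locations $o_a$ of used regions. Each $u_a$ serves itself and its neighbors. For a matching edge $e=\{v,v'\}$, the location $o_e$ serves itself and $H_{v,e}\cup H_{v',e}$. Each $o_v$ serves itself and the rest of $A_v$. All 14 clusters are balanced.

**Claim 3.10.**

1. *Ordinary points in different regions are at distance 5. Distances between ordinary points are the same in all scenarios.*
2. *Distances within the input of one machine depend on neither the secrets nor the scenario.*
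3. *Let $x\in A_v$. Its distances to the other ordinary points of $A_v$, $M_v$ and $u_v$ are 2, 3 and 4. If $x\in H_{v,e}$ for an active pair with $e=\{v,v'\}$, its distances to the ordinary points of $M_e$, $u_e$ and $A_{v'}$ are 3, 4 and 4. Its distance to every remaining ordinary point is 5.*

*Proof.* A unit link at a point of some $H_{v,e}$, or at $o_e$ for a matching edge $e$, leads only to secret points. So these locations are at distance at least 2 from every ordinary point. A path between ordinary points in different regions uses a link of type 4, 5 or 6. Its length is at least $2+1+2$ in the first case and at least $2+3$ in the others.

Within a region, distinct locations of $M_a$ are at distance 2, and so are distinct points of $A_v$. The ordinary locations of $M_a$ are at distance 1 from $u_a$. A point of $A_v$ reaches the ordinary locations of $M_v$ and $u_v$ through $o_v$, at distances 3 and 4. This proves parts 1 and 2.

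For part 3, consider a path of length at most 4 from $x$ to an ordinary point. If its first link has type 3, it ends in region $v$, because an ordinary point of another region is at distance at least 4 from $o_v$. If the first link has type 4, the only ordinary points it can reach outside region $v$ are in $M_e$, $u_e$ and $A_{v'}$, at lengths at least 3, 4 and 4. Links of types 5 and 6 give exactly these lengths when $x$ lies in an active $H_{v,e}$, and they reach no other ordinary point within length 4. Finally, both pairs on a matching edge are always active. □

*Proof of Theorem 1.2(b).* Suppose the algorithm sends at most $n_0/(40h)$ points in round 1, together with any number of bits. Fix its random choices. By Claim 3.10(2), the first-round messages depend on neither the secrets nor the scenario. A given point is secret with probability at most $4h/n_0$. So with probability at least $9/10$, no secret point is sent. Fix such a choice of secrets.

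By Claim 3.10(1), Machine 1 has the same view in all nine scenarios. It therefore sends the same replies, and these contain only ordinary points. Suppose that in every scenario the output has radius less than 5 and violation at most $\nu$.

Define the *surplus* of a set as its number of red points minus its number of blue points. Let $s_v(a)$ be the surplus of the points of $A_v$ that are assigned to centers in region $a$ in scenario 0. Let $s_v^e(a)$ be the same quantity in scenario $(v,e)$.

Each cluster has surplus at most $2\nu$ in absolute value, so the centers of a region receive surplus at most $28\nu$ in absolute value. The ordinary points of $M_a$ and $u_a$ must stay in region $a$, and their total surplus is 0. The eight locations $o_a$ together contribute at most 8 in absolute value. Hence
$$\Big|\sum_w s_w(a)\Big|\le D\qquad\text{for every region }a.\tag{4}$$

By Claim 3.10(3), the machine of $A_w$ with $w\ne v$ has the same view in scenario $(v,e)$ as in scenario 0, and so gives the same output. Thus (4) also holds with $s_v^e(a)$ in place of $s_v(a)$. It follows that $|s_v(a)-s_v^e(a)|\le2D$.

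Let $a\ne v$. By Claim 3.10(3), there is an edge $e$ at $v$ such that, in scenario $(v,e)$, every ordinary point of region $a$ is at distance 5 from all of $A_v$. Then $s_v^e(a)=0$, and so $|s_v(a)|\le2D$.

The surplus of $A_v$ is $\pm h$ and there are seven other regions, so $|s_v(v)|\ge h-14D$. The three other vertices $w$ have $|s_w(v)|\le 2D$. Therefore
$$\Big|\sum_w s_w(v)\Big|\ge h-20D=2D,$$
which contradicts (4).

So the algorithm fails in at least one of the nine scenarios. With random secrets and a uniformly random scenario, it fails with probability at least $\frac9{10}\cdot\frac19=\frac1{10}$. By averaging, the same holds on some fixed instance. □

## 4 A CONSTANT-ROUND 3-APPROXIMATION

With more rounds, the assignment step need not increase the radius at all.

**Theorem 4.1.** *Let $\delta\in(0,1]$ be a constant, and suppose all machines hold a set $C$ of at most $k$ centers. With high probability, an assignment with radius at most $r^\star(C)$ and violation at most $2+\delta$ can be computed in $O(1/\delta^2)$ rounds. The algorithm takes polynomial time and uses $O(n/m+n^\delta k^3|\Gamma|\log^2n)$ words per machine.*

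The proof rests on the following sparsifier. Multisets are stored as distinct points with multiplicities.

**Lemma 4.2.** *Let $V$ be a multiset with $|V|\le n$, and let $\theta\in(0,1/2)$. In polynomial time one can compute a multiset $U$ of points of $V$ with the following properties, except with probability $O(n^{-4})$. It has $O(\theta^{-2}k^2\log^2n)$ distinct points, and for all $S\subseteq C$ and $r\ge0$,*
$$(1-2\theta)\,|N_V(S,r)|\le|N_U(S,r)|\le|N_V(S,r)|.$$

*Proof.* Put $\Lambda=\lceil3\theta^{-2}(k+5\ln(n+1))\rceil$, and treat copies of a point as separate elements. Mark the $\Lambda$ elements nearest to each center, or all elements if $|V|\le\Lambda$. Place the marked elements in $U$, and let $V'$ consist of the others. For $x\in V'$, define
$$\mu(x)=\min_{c\in C}|N_{V'}(\{c\},d(x,c))|,\qquad g(x)=\max\{1,\lfloor\mu(x)/\Lambda\rfloor\}.$$
Independently for each $x\in V'$, add $g(x)$ copies of $x$ to $U$ with probability $(1-\theta)/g(x)$.

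*Size.* If $x$ is the $i$-th nearest element of $V'$ to $c$, then $|N_{V'}(\{c\},d(x,c))|\ge i$. Hence $\sum_x1/\mu(x)\le k(1+\ln n)$. Since $g(x)\ge\mu(x)/(2\Lambda)$, the expected number of selected elements is at most $2\Lambda k(1+\ln n)$. At most $k\Lambda$ elements are marked, so (1) gives the size bound.

*Accuracy.* Fix $R=N_{V'}(S,r)$. If $R$ is empty, then $|N_U(S,r)|=|N_V(S,r)|$, so assume it is nonempty. Let $W$ be the number of copies that the elements of $R$ contribute to $U$, and put $\Phi=\max\{\Lambda,|R|\}$.

Every $x\in R$ is within $r$ of some $c\in S$. So $\mu(x)\le|R|$ and $g(x)\le\Phi/\Lambda$. By (1),
$$\big|W-(1-\theta)|R|\big|\le\theta\Phi$$
fails with probability at most $2e^{-\theta^2\Lambda/3}$. There are at most $2^k(n+1)$ possible sets $R$, so the inequality holds for all of them except with probability $O(n^{-4})$.

If $|R|\ge\Lambda$, this inequality gives $W\le|R|$. If $|R|<\Lambda$, then $g=1$ on $R$, and again $W\le|R|$. This proves the upper bound.

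For the lower bound, we have $W\ge|R|-2\theta\Phi$. Some unmarked element is within $r$ of a center $c\in S$, so the $\Lambda$ elements marked for $c$ are within $r$ of it too. Hence $\Phi\le|N_V(S,r)|$, and the loss is at most $2\theta|N_V(S,r)|$. □

Taking $S=C$ and $r$ large shows that $|U|\le|V|$. The lemma can therefore be applied repeatedly.

Make the machines the leaves of a rooted tree with fan-in at most $\lceil n^{\delta/2}\rceil$ and all leaves at depth $H=\lceil2/\delta\rceil$. Each machine simulates at most one node on each level. Put
$$\xi=1/\lceil5n^{\delta/4}/\delta\rceil,\qquad\theta=\xi/(2H).$$

> **Algorithm 3: A constant-round algorithm for fair assignment**
>
> Assign every point to its nearest center. Then repeat the following $\lceil4/\delta\rceil+1$ times. Here $V_{c,\ell}$ is the set of points of color $\ell$ currently assigned to $c$.
>
> 1. **Upward sweep.** For every $(c,\ell)$, each non-root node applies Lemma 4.2 to its input and sends the result to its parent. The input of a leaf is its part of $V_{c,\ell}$. The input of any other node is the multiset union of its children's results. Let $U_{c,\ell}$ be the input of the root. The exact loads $b_{c,\ell}$ are also summed up the tree.
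> 2. **Solve.** The root finds the least $r$ for which the following LP is feasible. Each element of $U_{c,\ell}$ is divided among $c$ and the centers within distance $r$ of that element. Another $b_{c,\ell}-|U_{c,\ell}|$ units of color $\ell$ stay at $c$. The resulting loads must have violation at most $\xi\cdot\mathrm{viol}(b)$.
> 3. **Round.** The root applies Lemma 2.6. Let $f^{c,\ell}\in\mathbb Z_{\ge0}^C$ count the elements of $U_{c,\ell}$ sent to each center other than $c$, with $f^{c,\ell}_c=0$.
> 4. **Downward sweep.** For every $(c,\ell)$, start at the root with the vector $f^{c,\ell}$. A node realizes its vector by an integral shipment of radius at most $r$ from its input (Lemma 2.5). It sends each child $r$ and the vector shipped by that child's result. A leaf reassigns its points according to its shipment.

There are $O(n^3)$ calls to Lemma 4.2, so with high probability all of them succeed. We assume that they do.

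**Lemma 4.3.** *Suppose an iteration starts with radius at most $r^\star(C)$ and violation $E$. Then it ends with radius at most $r^\star(C)$ and violation less than $\xi E+2$.*

*Proof.* Write $r^\star=r^\star(C)$. Since $(1-2\theta)^H\ge1-\xi$, for all $S$ and $r$ we have
$$(1-\xi)\,|N_{V_{c,\ell}}(S,r)|\le|N_{U_{c,\ell}}(S,r)|\le|N_{V_{c,\ell}}(S,r)|.\tag{5}$$

Fix a fair assignment to $C$ with radius $r^\star$ and load vector $b^\star$. Let $z^{c,\ell}$ count the points of $V_{c,\ell}$ that it sends to each center other than $c$. This vector is $r^\star$-feasible for $V_{c,\ell}$. By (5), the vector $(1-\xi)z^{c,\ell}$ is $r^\star$-feasible for $U_{c,\ell}$.

Ship these scaled vectors and leave everything else in place. The resulting load vector is $(1-\xi)b^\star+\xi b$, whose violation is at most $\xi E$ by convexity. So step 2 finds some $r\le r^\star$. After step 3, the loads have violation less than $\xi E+2$.

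It remains to check that step 4 realizes these loads. Rounding preserves zero entries, so $f^{c,\ell}$ is integral and $r$-feasible for the input of the root. Suppose a node's vector is integral and $r$-feasible for its input. The vector it sends to a child is then integral and $r$-feasible for that child's result. By the upper bound in Lemma 4.2, it is also $r$-feasible for that child's input.

By induction, every leaf can carry out its shipment. The leaves' vectors sum to $f^{c,\ell}$, so the new loads are exactly the rounded ones. Every reassigned point is within $r\le r^\star$ of its new center. □

*Proof of Theorem 4.1.* The nearest-center assignment has radius at most $r^\star(C)$ and violation at most $n$. Let $t=\lceil4/\delta\rceil+1$. By Lemma 4.3, after $t$ iterations the radius is still at most $r^\star(C)$, and the violation is at most
$$\xi^tn+\frac2{1-\xi}\le\xi+2+4\xi\le2+\delta.$$

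Each iteration takes $2H$ rounds, for a total of $O(1/\delta^2)$. In an upward sweep, a node receives $k|\Gamma|$ multisets from each of $O(n^{\delta/2})$ children. Each multiset has $O(n^{\delta/2}k^2\log^2n)$ distinct points. A downward message has $O(k^2|\Gamma|)$ words. This gives the memory bound.

The only candidates for $r$ in step 2 are 0 and the distances from points at the root to centers. Hence all local computation takes polynomial time. □

*Proof of Theorem 1.3.* Run steps 1–4 of Algorithm 1 without the summaries. By Lemmas 3.1 and 2.4, this takes two rounds and $O(n/m+mk\log n)$ words, and gives $r^\star(C)\le3OPT_f$. Then apply Theorem 4.1. □

## 5 CONCLUSION

In every metric, FAIR $k$-CENTER with constant additive violation has a polynomial-time MPC algorithm with ratio 5 in two rounds, and one with ratio 3 in constantly many rounds. For coordinator algorithms with small messages and unrestricted running time, 5 is optimal.

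Three questions remain open. The first is whether two rounds of unrestricted communication can achieve a ratio below 5. The second is whether ratio 5 is possible with summaries of size nearly linear in $k$. The third is whether the two-pass streaming ratio $7+\varepsilon$ of [5], which this paper does not improve, can be lowered in comparable space.
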